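# Zipping Without Redundancy: The Worst-Case Merging Capacity of Norm-Bounded Networks Loses a Logarithm per Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

ZipIt! merges networks trained on different tasks into one network of the same width, and its guarantee rests on redundant neurons. We show that enough width makes redundancy unnecessary. Consider fully connected networks with a fixed number $L$ of hidden layers of width $h$. Assume a monotone Lipschitz activation, bounded operator norms in the root-mean-square scale (readout included), and hidden activations with bounded fourth moments. Any $k$ such networks can be merged, **without data or training**, into one ReLU network of the same width and depth that reproduces each output to any fixed mean-square accuracy. This holds in every input dimension once $h$ exceeds a tower of $L-1$ exponentials topped by $O(k^2)$.

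For $L\ge2$, the height of the tower is optimal. At large widths below a tower of the same height topped by a small multiple of $k$, there are $k$ such networks on a common input, each 99% accurate, on whose tasks every model with $h$ first-layer neurons averages at most 51%, **however it is trained**.

## 1 Introduction

Running $k$ models side by side solves $k$ tasks with $k$ times as many neurons. Model merging asks for the same outputs from a single model of the original size. Stoica et al. (2024) posed a demanding version of this problem, in which the models share neither an initialization nor a task and no retraining is allowed. Their method, ZipIt!, averages correlated neurons within and across models. In their experiments, the merged model approaches the ensemble as the width grows.

Their explanation is redundancy. For networks with one hidden layer, they show that merging is lossless if half of the neurons in each network can be removed. Without redundancy, their bound returns to the rate $\tilde O(h^{-1/(2d+4)})$ of Entezari et al. (2022), which concerns random weights and needs width exponential in the input dimension $d$. This leaves a basic question open. *Does width alone make unrelated deep networks mergeable, and how many networks does a given width hold?*

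We answer it for fixed-depth networks with monotone Lipschitz activations, bounded operator norms and bounded fourth moments of the hidden activations. Write $\exp^{(j)}$ and $\log^{(j)}$ for the $j$-fold iterates.

First, width alone suffices (Theorem 1). Any $k$ such networks with $L$ hidden layers can be merged to fixed mean-square accuracy when $h\ge\exp^{(L-1)}(Ck^2)$. The constant does not depend on the input dimension, and the neurons may be completely uncorrelated. The merged network does not approximate the hidden features. It replaces them by features with a large amount of exactly Gaussian noise, which averages out at the readout.

Second, the tower is unavoidable in the worst case (Theorem 2). For $L\ge2$ and large $h$, there are $O(\log^{(L-1)}h)$ networks that no model with $h$ first-layer neurons can imitate, even with unlimited data, training and depth.

Thus the number of networks from this class that can always be merged at width $h$ is $(\log^{(L-1)}h)^{\Theta(1)}$. It tends to infinity at every fixed depth, and each added layer costs one logarithm.

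## 2 Related Work

**Merging Differently Initialized Models.** Permutation methods align two networks and average their weights (Entezari et al., 2022; Ainsworth et al., 2023; Jordan et al., 2023). Ferbach et al. (2024) prove guarantees when the neurons of both networks are sampled from a common distribution, with rates that depend on its dimension. Stoica et al. (2024) replace permutations by merge and unmerge matrices. Our merged weights have their algebraic form, with different matrices and new biases.

**Reducing Width.** Maurey's sampling argument shrinks a single hidden layer in any dimension (Barron, 1993), so a shallow network of width $h$ holds $\Omega(h)$ tasks. Deep versions control path norms (Barron and Klusowski, 2018), which can grow with the width while operator norms stay bounded. Other compression results use noise stability (Arora et al., 2018), decaying feature spectra (Suzuki et al., 2020), uniformly small weights (Rauchwerger et al., 2026), or analytic activations and low input dimension (Wang et al., 2026). Theorem 1 assumes none of these.

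**Computing with Noise.** Daniely and Granot (2019) pass unbiased noisy estimates through smooth networks to bound sample complexity. Our gate combines deconvolution kernels (Stefanski and Carroll, 1990) with the idea of transforming one statistical model into another (Brennan et al., 2018). The closest technique is that of Lou et al. (2024), who turn signed kernels into approximate reductions. We need an exact identity in law, and obtain it by adding rare outliers to the signal.

**Indistinguishable Distributions.** Our lower bound builds on moment-matching priors (Cai and Low, 2011), Widrow's quantization theorem (Widrow and Kollár, 2008), and secret sharing through bounded indistinguishability (Bogdanov et al., 2016). Lemma 4 is a Fourier analogue of the degree-doubling step in the quantum polynomial method (Beals et al., 2001).

## 3 Background and Motivation

A network of width $h$ and depth $L$ computes

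$$a_0=x,\qquad a_\ell=\phi(W_\ell a_{\ell-1}+b_\ell)\in\mathbb R^h\quad(1\le\ell\le L),\qquad f(x)=\tfrac1h\,v^\top a_L+b_{L+1}.$$

The activation $\phi$ is nondecreasing and 1-Lipschitz. Examples are ReLU, tanh and the clipped ReLU $\min(\max(s,0),1)$.

Let $B\ge1$ and let $P$ be a distribution on inputs. We call the network **$B$-regular on $P$** if

$$\|W_\ell\|_{\rm op}\le B\ \ (2\le\ell\le L),\qquad \|v\|_2\le B\sqrt h,\qquad \frac1h\sum_{j=1}^h\mathbb E_{x\sim P}\,a_{\ell,j}^4\le B^4\ \ (1\le\ell\le L). \tag{1}$$

The first two conditions say that the later layers and the readout are $B$-Lipschitz in the root-mean-square norm. This is the scaling associated with feature learning (Yang et al., 2023). The third condition is automatic when $|\phi|\le B$. There is no further restriction on $W_1$, the biases or the input dimension.

Given $k$ networks, a zip forms the weights

$$W_\ell^*=M_\ell\,\mathrm{diag}(W_\ell^1,\dots,W_\ell^k)\,U_{\ell-1}, \tag{2}$$

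with merge matrices $M_\ell\in\mathbb R^{h\times kh}$ and unmerge matrices $U_\ell\in\mathbb R^{kh\times h}$. The matrix $U_0$ copies the input $k$ times.

**Limits of Feature Matching.** ZipIt! chooses $U_\ell M_\ell$ to nearly preserve the concatenated features. If these $kh$ features are uncorrelated and have equal variance, every linear map of rank $h$ loses at least a $1-1/k$ share of their variance, at every width. A general guarantee must therefore preserve the outputs without preserving the features.

## 4 Zipping with Gaussian Gates

**Why not drop neurons and rescale?** Keeping a random $1/k$ share of the neurons gives an unbiased estimate of the next pre-activation. Its noise can be larger than the signal, and the next nonlinearity turns that noise into bias.

**How can the bias be removed?** If the noise is Gaussian with known variance, we can replace the activation by a deconvolved version whose average is nearly correct.

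**Why is that not enough?** Deconvolution creates larger, non-Gaussian noise, which the following layer cannot correct in the same way. We need a neuron that receives exactly Gaussian noise and emits exactly Gaussian noise. It should also ignore its input most of the time, so that it usually costs no width.

### 4.1 The Gate

Below, $g$ and $g'$ denote standard Gaussians independent of everything else.

**Lemma 1.** *Let $\psi:\mathbb R\to[-1,1]$ be nondecreasing and 1-Lipschitz. Let $\eta,\delta\in(0,1)$ and $V\ge0$. There are a number $V'$ with $\delta^{-2}\le V'\le C_\eta\delta^{-2}e^{C_\eta V}$ and a random function $G:\mathbb R\to\mathbb R$ such that:*

1. *With probability at least $1-\delta$, $G$ is constant. Otherwise it is a step function with one jump. A jump lies in any given interval of length $\tau$ with probability at most $\tau$. The values of $G$ have finite moments of all orders.*
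2. *For every $z\in\mathbb R$ there is a random variable $Y_z$ with $\mathbb E(Y_z-\psi(z))^2\le\eta^2$ and*
$$G(z+\sqrt V g)\ \overset{d}{=}\ Y_z+\sqrt{V'}\,g'. \tag{3}$$

The proof is in Appendix A.1. Equation (3) is exact, and the only error is in the signal $Y_z$. Later layers therefore amplify this error only by the Lipschitz constant of the *original* network.

### 4.2 Gate Propagation

Let $\mathrm{clip}_T$ denote projection onto $[-T,T]$. Fix $T\ge1$ and $\eta\in(0,1)$, and set $\psi=\mathrm{clip}_T(\phi)/T$ and $\delta=1/(4k)$. Starting from $V_1=0$, let $V_\ell'$ be the output variance in Lemma 1 for input variance $V_\ell$, and put $V_{\ell+1}=B^2T^2V_\ell'$.

The merge has four steps.

1. In each network, replace the activation of every neuron in layer $\ell$ by $T$ times an independent gate with input variance $V_\ell$.
2. For $\ell<L$, add to $b_{\ell+1}$ an independent centered Gaussian vector with covariance $T^2V_\ell'\,(B^2I-W_{\ell+1}W_{\ell+1}^\top)$.
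3. Absorb the constant gates into the next layer's biases. If some layer has more than $h/2$ remaining gates across all $k$ networks, start again.
4. Replace each remaining jump by a steep ramp made of two ReLUs.

All randomness is drawn once, at merge time. After padding, the result is an ordinary ReLU network of width $h$ with weights of the form (2). The matrices $M_\ell$ and $U_\ell$ depend on neither the weights nor the data.

## 5 Results

### 5.1 Width Alone Suffices

**Theorem 1.** *For all $L\ge1$, $B\ge1$ and $\varepsilon\in(0,1)$ there is $C=C(L,B,\varepsilon)$ with the following property. Let*
$$h\ge\exp^{(L-1)}(Ck^2),$$
*and let $f_1,\dots,f_k$ be networks of width $h$ and depth $L$ that are $B$-regular on a distribution $P$. The merge of Section 4.2, with parameters that do not depend on $P$, returns a ReLU network of width $h$ and depth $L$ whose outputs satisfy*
$$\mathbb E_{\rm merge}\,\mathbb E_{x\sim P}\big(\hat f_t(x)-f_t(x)\big)^2\le\varepsilon^2\qquad(t=1,\dots,k).$$

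**Implications.** For $k=2$, any two sufficiently wide $B$-regular networks of the same fixed depth have a training-free merge that is close to their ensemble. The merged hidden layers do not depend on the readout, so the bound also holds for each logit of a multiclass model. The proof is in Appendix A.2.

### 5.2 The Tower Is Necessary

**Theorem 2.** *For every $L\ge2$ there are constants $B_0,C,h_0$ with the following property. Let $h\ge h_0$ and $k\ge C\log^{(L-1)}h$. There are a dimension $d\le kh$, a distribution of an input $x\in\mathbb R^d$ with labels $y_1,\dots,y_k\in\{\pm1\}$, and clipped-ReLU networks $f_1,\dots,f_k$ of width $h$ and depth $L$, such that:*

1. *Each $f_t$ is $B_0$-regular, has $\|W_1\|_{\rm op}\le B_0$, and satisfies $\mathbb E(f_t(x)-y_t)^2\le0.01$.*
2. *For every matrix $S\in\mathbb R^{h\times d}$ and all measurable $F_1,\dots,F_k$,*
$$\frac1k\sum_{t=1}^k\Pr[F_t(Sx)=y_t]\le0.51 .$$

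**Implications.** Part 2 covers every model that reads its input through $h$ first-layer neurons. That model may be chosen with full knowledge of the networks and the distribution. A clipped ReLU is a difference of two ReLUs, so the same obstruction applies to ReLU networks with bounded operator norms. The proof is in Appendix B.

### 5.3 Merging Capacity

Fix $L$, $B$ and $\varepsilon$. Let $k^*(h)$ be the largest $k$ with the following property: for every $P$, any $k$ networks of width $h$ and depth $L$ that are $B$-regular on $P$ are approximated by one ReLU network of that width and depth, with mean-square error at most $\varepsilon^2$ in each output.

**Corollary.** *For $L\ge2$, $B\ge B_0(L)$ and $0<\varepsilon\le1/2$, there are $c,C>0$ such that for all large $h$,*
$$c\sqrt{\log^{(L-1)}h}\ \le\ k^*(h)\ \le\ C\log^{(L-1)}h .$$

*Proof.* For the lower bound, apply Theorem 1 with accuracy $\varepsilon/2$ to $2k$ copies of one network $f_t$. The merge consists of $2k$ disjoint subnetworks. At least $k$ of them use at most $Lh/k$ neurons in total. In some outcome the squared errors of all $2k$ sum to at most $k\varepsilon^2/2$, so one of the small subnetworks has squared error at most $\varepsilon^2$. Running this argument with $Lk$ in place of $k$ gives an approximation of $f_t$ of width at most $h/k$. Place these $k$ approximations side by side.

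For the upper bound, suppose the networks of Theorem 2 had such a merge. Then $\mathbb E(\hat f_t-y_t)^2\le(0.5+0.1)^2$, so the sign of each output would have accuracy at least $0.64$, contradicting part 2. ∎

## 6 Analysis

**Source of the Tower.** In the merge, undoing noise of variance $V$ produces noise of variance $e^{O(V)}$. The hard instance reverses this process. Each of its layers decodes a secret-sharing scheme in which, informally, access to a fraction $\delta$ of the shares exposes only a fraction $\exp(-\delta^{-\Omega(1)})$ of the secrets. Those secrets are the shares for the next layer.

**Partial Zipping.** Theorem 2 restricts only the first layer, so leaving later layers unmerged does not improve the worst case. Leaving *earlier* layers unmerged does. Theorem 1 applies to the last $j$ hidden layers with the earlier features as input, and then needs only width $\exp^{(j-1)}(Ck^2)$.

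**Limitations.** The two bounds agree on the height of the tower but leave a gap between $k$ and $k^2$ at its top. The merged network has large weights, and its guarantee is an average over $P$. We do not know whether the fourth-moment condition can be removed for ReLU. The hard instance evaluates all tasks on one input, whose dimension is of order $kh$ and whose coordinates have root-mean-square size $O(\sqrt k)$. It gives no lower bound for $k=2$.

## 7 Conclusion

For regular networks of fixed depth, enough width guarantees a training-free merge with no shared or redundant features. In the worst case, the necessary width gains one exponential per layer, and retraining cannot lower the height of this tower. A guarantee for merging many deep networks at practical widths must therefore use structure beyond norm and moment bounds, such as the correlations that ZipIt! exploits.

## A Merging Without Redundancy

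Write $\hat\rho(\omega)=\int\rho(s)e^{i\omega s}\,ds$. In both appendices, $\rho$ is a fixed even Schwartz probability density with $\hat\rho$ supported in $[-1,1]$. To obtain one, square the inverse Fourier transform of a real, even, smooth bump supported in $[-\frac12,\frac12]$, and normalize.

For a random vector $X\in\mathbb R^n$, write $\|X\|_{\rm rms}=(\mathbb E\|X\|_2^2/n)^{1/2}$.

### A.1 Lemma 1 Proof

**Parameters.** Let $J$ be a rescaling of $\rho$ with variance $\eta^2/2$. Define the real Schwartz function $Q$ by
$$\hat Q(\omega)=\hat J(\omega)\,e^{V\omega^2/2}.$$
Then $\int Q=1$, and the convolution of $Q$ with $N(0,V)$ is $J$. Since $\hat J$ has compact support,
$$1\le\Gamma:=\|Q\|_1\le C\big(\|\hat Q\|_2+\|\hat Q'\|_2\big)\le C_\eta e^{C_\eta V}.$$
Set
$$\beta=\Big(\frac{\eta}{1000\,\Gamma}\Big)^4,\qquad R=2+32\,\Gamma\log\frac{4\Gamma}\beta,\qquad V'=\max\big(R^2,\ \Gamma^2/\delta^2\big).$$
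This $V'$ satisfies the stated bounds. With $\kappa=1000\,\Gamma/\eta$ we have $4\Gamma/\beta\le\kappa^5$, so $R+1\le170\,\Gamma\log\kappa\le170\,\Gamma\kappa$. Hence
$$2\beta(R+1)^2\le\eta^2/2. \tag{4}$$

**The kernel.** Let $\gamma$ be the density of $N(0,V')$, and define
$$p(s,u)=(1-2\beta)\int Q(s-t)\,\gamma(u-\psi(t))\,dt+\beta\gamma(u-R)+\beta\gamma(u+R).$$
For each $s$, this function integrates to 1 in $u$. By dominated convergence, its limit as $s\to-\infty$ is the probability density
$$p_{-\infty}(u)=(1-2\beta)\,\gamma(u-\psi(-\infty))+\beta\gamma(u-R)+\beta\gamma(u+R).$$
Its derivative is
$$\partial_sp(s,u)=-(1-2\beta)\int Q(s-t)\,\psi'(t)\,\gamma'(u-\psi(t))\,dt.$$
Because $\psi$ is monotone with values in $[-1,1]$,
$$\int|\partial_sp(s,u)|\,ds\ \le\ \chi(u):=\Gamma\int_{-1}^1|\gamma'(u-a)|\,da. \tag{5}$$

**Positivity.** We claim that $\chi\le p_{-\infty}$ everywhere. Put $\lambda=|u|/V'$. For $|a|\le1$,
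$$e^{-\lambda-1/(2V')}\le\frac{\gamma(u-a)}{\gamma(u)}\le e^\lambda,\qquad\text{so}\qquad \chi(u)\le2\Gamma\Big(\lambda+\frac1{V'}\Big)e^\lambda\gamma(u).$$
Note that $V'\ge32\Gamma$.

- If $\lambda\le1/(32\Gamma)$, then $\chi(u)\le\frac18e^{1/32}\gamma(u)$, while $p_{-\infty}(u)\ge\frac12e^{-3/64}\gamma(u)$.
- If $\lambda>1/(32\Gamma)$, then $\chi(u)\le2\Gamma e^{2\lambda}\gamma(u)$. The outlier term on the same side as $u$ gives
$$p_{-\infty}(u)\ge\beta e^{\lambda R-R^2/(2V')}\gamma(u)\ge\tfrac\beta2\,e^{\lambda(R-2)}e^{2\lambda}\gamma(u)\ge2\Gamma e^{2\lambda}\gamma(u).$$

This proves the claim.

**The random step function.** Let $D^\pm(\theta,u)$ be the positive and negative parts of $\partial_sp(\theta,u)$. Since $\int\partial_sp\,du=0$, they have the same integral over $u$, which we call $\nu(\theta)$. From $\|\gamma'\|_1\le1/\sqrt{V'}$, $|\psi'|\le1$ and (5), we get
$$\sup\nu\le\Gamma/\sqrt{V'}\le1,\qquad \int\nu\le\Gamma/\sqrt{V'}\le\delta .$$
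By the positivity claim, the function
$$p_{\rm const}(u)=p_{-\infty}(u)-\int D^-(\theta,u)\,d\theta$$
is nonnegative. Its mass is $1-\int\nu$.

Draw $G$ as follows. With sub-probability density $p_{\rm const}(u)$, let $G$ be the constant $u$. With sub-probability density $\nu(\theta)$, let $G$ jump at $\theta$. In that case, draw its value on $(-\infty,\theta]$ from $D^-(\theta,\cdot)/\nu(\theta)$ and its value on $(\theta,\infty)$ from $D^+(\theta,\cdot)/\nu(\theta)$.

The constant, left and right values each have a sub-density bounded by $p_{-\infty}$, so all their moments are finite. This proves part 1.

For fixed $s$, the density of $G(s)$ is
$$p_{\rm const}+\int_{\theta<s}D^+\,d\theta+\int_{\theta\ge s}D^-\,d\theta\ =\ p_{-\infty}+\int_{\theta<s}\partial_sp\,d\theta\ =\ p(s,\cdot).$$
Averaging over $s\sim N(z,V)$ replaces $Q(s-t)$ by $J(z-t)$. This gives (3), where $Y_z$ equals $\psi(z+e)$, with $e\sim J$, with probability $1-2\beta$, and equals each of $\pm R$ with probability $\beta$. By (4), $\mathbb E(Y_z-\psi(z))^2\le\eta^2$. ∎

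### A.2 Theorem 1 Proof

Choose $T=8LB^{L+2}/\varepsilon$ and $\eta=\varepsilon/(8LB^LT)$. Fix one of the $k$ networks. We first analyze steps 1 and 2 of the merge, with exact jumps and no restart. Let $\hat a_\ell$ be the resulting activations.

**A comparison network.** Put $\tilde a_0=x$ and $\tilde z_\ell=W_\ell\tilde a_{\ell-1}+b_\ell$. Given $\tilde z_\ell$, let the coordinates $\tilde a_{\ell,j}$ be independent, with the laws of $T\,Y_{\tilde z_{\ell,j}}$ from the layer-$\ell$ gate. We claim that for every fixed $x$,
$$\hat a_\ell\ \overset d=\ \tilde a_\ell+T\sqrt{V_\ell'}\,g,\qquad g\sim N(0,I_h)\text{ independent of }\tilde a_\ell. \tag{6}$$

For $\ell=1$, this is (3) with $V=0$. Suppose it holds for $\ell$. The next pre-activation then has the law of $\tilde z_{\ell+1}$ plus an independent centered Gaussian with covariance
$$T^2V_\ell'\,W_{\ell+1}W_{\ell+1}^\top+T^2V_\ell'\,(B^2I-W_{\ell+1}W_{\ell+1}^\top)=V_{\ell+1}I.$$
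Given $\tilde z_{\ell+1}$, its coordinates are therefore independent. The gates of layer $\ell+1$ are independent of each other and of their inputs. Applying (3) in each coordinate proves (6) for $\ell+1$.

**The error.** Now let $x\sim P$. Since $|a-\mathrm{clip}_T(a)|\le a^2/T$, condition (1) gives $\|a_\ell-\mathrm{clip}_T(a_\ell)\|_{\rm rms}\le B^2/T$. The map $\mathrm{clip}_T\circ\phi$ is 1-Lipschitz, so
$$\|\tilde a_\ell-a_\ell\|_{\rm rms}\le B\,\|\tilde a_{\ell-1}-a_{\ell-1}\|_{\rm rms}+T\eta+B^2/T,$$
where the first term is absent for $\ell=1$. By (6), the root-mean-square output error is at most
$$LB^L\Big(T\eta+\frac{B^2}T\Big)+BT\sqrt{V_L'/h}\ =\ \frac\varepsilon4+BT\sqrt{V_L'/h}. \tag{7}$$

**The width.** We have $V_1'\le Ck^2$. Since $V_\ell'\ge k^2$, Lemma 1 also gives $V_{\ell+1}'\le e^{CV_\ell'}$. For $C,s\ge1$ we have $C\exp^{(j)}(s)\le\exp^{(j)}(Cs)$. Hence the hypothesis on $h$, with a large enough constant, makes the last term of (7) at most $\varepsilon/8$. It also ensures $h\ge8L$.

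**Ramps.** Replace each jump $\mathbf 1\{s>\theta\}$ by
$$\frac{\mathrm{ReLU}(s-\theta)-\mathrm{ReLU}(s-\theta-\tau)}{\tau}.$$
The output changes only if some gate of the step network has its input in $(\theta,\theta+\tau)$. Each gate is independent of its input, so this event has probability at most $Lh\tau$.

The change is always at most $B$ times the largest jump in layer $L$. That quantity has a finite fourth moment which does not depend on $x$, $\tau$ or the weights. By Cauchy–Schwarz, a small enough $\tau$ adds at most $\varepsilon/8$ to the root-mean-square error. The total is then at most $\varepsilon/2$.

**Restarts.** The number of nonconstant gates in a layer, over all $k$ networks, has mean and variance at most $h/4$. By Chebyshev's inequality, it exceeds $h/2$ with probability at most $4/h$. So step 3 accepts with probability at least $1/2$, and conditioning on acceptance at most doubles the mean-square error. An accepted layer uses at most $h$ ReLUs. ∎

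## B A Lower Bound for Every Merging Method

### B.1 Background

We use two standard facts (Boucheron et al., 2013).

**Gaussian concentration.** If $\xi$ is Gaussian with covariance at most $T^2I$ and $\Phi$ is 1-Lipschitz, then $\Pr[\Phi(\xi)\ge\mathbb E\Phi(\xi)+s]\le e^{-s^2/(2T^2)}$ for $s\ge0$.

**Symmetrization and contraction.** If $\iota_j$ are independent Bernoulli($p$) variables, $\epsilon_j$ are independent uniform signs, and $\mathcal U$ is a bounded set of vectors, then
$$\mathbb E\sup_{u\in\mathcal U}\sum_j(p-\iota_j)|u_j|\le2\,\mathbb E\sup_{u\in\mathcal U}\sum_j\epsilon_ju_j. \tag{8}$$

**Hiding a number in a lattice.** For $u\in\mathbb R$, let $\mu_u=\sum_{n\in\mathbb Z}\rho(u+n)\,\delta_{u+n}$. Poisson summation gives $\hat\mu_u(\omega)=\sum_{m\in\mathbb Z}\hat\rho(\omega-2\pi m)e^{2\pi imu}$. Therefore
$$\hat\mu_u(\omega)=\hat\rho(\omega)\qquad\text{for }|\omega|\le2. \tag{9}$$
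In particular, $\mu_u$ is a probability measure with the same moments as $\rho$. A sample from it determines $u$ modulo 1.

### B.2 The Hard Tasks

From here on, constants depend only on $L$, and $h$ is large.

**Sizes.** Let $T_L$ be a large constant and put $T_{\ell-1}=T_\ell^2$ for $2\le\ell\le L$. Let $q$ be the constant number of neurons per coordinate specified below. Let $N$ be the largest power of two with $qN\le h$.

Put $r_{L+1}=N$. For $\ell=L,\dots,3$, let $r_\ell$ be the least power of two that is at least $\log^4r_{\ell+1}$, and let $s_\ell=\lfloor\sqrt{r_\ell}/T_{\ell-1}\rfloor$. As $h\to\infty$,
$$\frac{s_\ell}{\log r_{\ell+1}}\to\infty,\qquad \log r_3=O\big(\log^{(L-1)}h\big),\qquad r_3\cdots r_L\le N. \tag{10}$$

Identify $[N]$ with $[r_3]\times\dots\times[r_L]\times[N']$, where $N'=N/(r_3\cdots r_L)$. An *$\ell$-line* is a set obtained by varying the $[r_\ell]$ coordinate and fixing the others.

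Let $H_2$ be the normalized Sylvester–Hadamard matrix of size $N$. For $\ell\ge3$, let $H_\ell$ act on each $\ell$-line by the normalized Sylvester–Hadamard matrix of size $r_\ell$. All these matrices are symmetric and orthogonal.

**One task.** Draw a uniform label $y\in\{\pm1\}$ and set $w_{L+1}=y\mathbf 1\in\mathbb R^N$. For $\ell=L,\dots,2$:

- Draw the coordinates of $z_\ell$ independently, with $z_{\ell,j}\sim\mu_u$ for $u=\mathrm{clip}_{T_\ell}(w_{\ell+1,j})/(4T_\ell)$.
- If $\ell\ge3$, set $w_\ell=H_\ell z_\ell+e_\ell/T_{\ell-1}$, where $e_\ell$ has independent coordinates with density $\rho$.

The input has coordinates
$$x_j=(H_2z_2)_j+\lambda_jg_j .$$
Here the $g_j$ are independent standard Gaussians. Independently, $\lambda_j=\sqrt k$ with probability $p=T_1^{-4}$, and $\lambda_j=1/T_1$ otherwise.

**All tasks.** Concatenate $k$ independent copies, so that $d=kN$. Network $t$ reads block $t$.

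**The network.** Let $\mathrm{tri}$ be the 1-periodic, 1-Lipschitz triangle wave that equals $u$ on $[-\frac14,\frac14]$. Put $D_\ell(z)=4T_\ell\,\mathrm{tri}(\mathrm{clip}_{T_\ell^2}(z))$. Acting coordinatewise, the network computes
$$\hat w_2=\mathrm{clip}_{T_1}(x),\qquad \hat w_{\ell+1}=D_\ell(H_\ell\hat w_\ell)\quad(2\le\ell\le L),\qquad f=\frac1N\sum_j\hat w_{L+1,j}.$$

Each of these $L$ scalar maps is piecewise linear and constant on both tails. It is thus an affine combination of at most $q$ clipped ReLUs, where $q$ and all coefficients depend only on $L$. After padding with zero neurons, the network has width $h$ and depth $L$. Since $h<2qN$ and the $H_\ell$ are orthogonal, it is $B_0$-regular and has $\|W_1\|_{\rm op}\le B_0$ for a constant $B_0$.

**Its accuracy.** Given $w_{\ell+1}$, the coordinates of $z_\ell$ are independent and centered, with the moments of $\rho$. So every coordinate of $H_\ell z_\ell$ has fourth moment bounded by an absolute constant.

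Let $\Delta_\ell=\|\hat w_\ell-H_\ell z_\ell\|_{\rm rms}$ for $2\le\ell\le L$, and let $\Delta_{L+1}=\|\hat w_{L+1}-y\mathbf 1\|_{\rm rms}$. For an absolute constant $C_0$,
$$\Delta_2\le C_0/T_1,\qquad \Delta_{\ell+1}\le4T_\ell\Delta_\ell+C_0/T_\ell .$$

For the first bound, clipping and the small noise each contribute $O(1/T_1)$. The coordinates with large noise contribute $O(T_1\sqrt p)=O(1/T_1)$.

For the second, $D_\ell$ is $4T_\ell$-Lipschitz and $\|H_\ell\hat w_\ell-z_\ell\|_{\rm rms}=\Delta_\ell$. Next, $D_\ell(z_{\ell,j})=\mathrm{clip}_{T_\ell}(w_{\ell+1,j})$ unless $|z_{\ell,j}|>T_\ell^2$. That event has probability $O(T_\ell^{-4})$ and causes an error of at most $2T_\ell$. Finally, when $\ell<L$, clipping and the noise $e_{\ell+1}/T_\ell$ each contribute $O(1/T_\ell)$.

Since $T_{\ell-1}=T_\ell^2$, induction gives $\Delta_{\ell+1}\le5^{\ell-1}C_0/T_\ell$. Choose $T_L$ so that $\Delta_{L+1}\le0.1$. Then $\mathbb E(f-y)^2\le0.01$, which proves part 1 of Theorem 2.

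### B.3 Frequencies That Miss the Label

For $\xi\in\mathbb R^N$, let $A_2(\xi)=\{j:|\xi_j|>1\}$. For $3\le\ell\le L$, let $A_\ell(\xi)$ be the union of the $\ell$-lines that contain more than $s_\ell$ points of $A_{\ell-1}(\xi)$. Call $\xi$ **blind** if $A_L(\xi)=\emptyset$.

**Lemma 2.** *If $\xi$ and $\xi'$ are blind, then $\mathbb E[e^{i(\xi-\xi')\cdot z_2}\mid y]$ does not depend on $y$.*

*Proof.* Let $I_\ell=A_\ell(\xi)\cup A_\ell(\xi')$. Outside $I_2$ we have $|\xi_j-\xi_j'|\le2$. By (9), $\mathbb E[e^{i(\xi-\xi')\cdot z_2}\mid w_3]$ depends only on the restriction $w_3|_{I_2}$.

Now let $3\le\ell\le L$. We show that the law of $w_\ell|_{I_{\ell-1}}$ given $w_{\ell+1}$ depends only on $w_{\ell+1}|_{I_\ell}$. For $\omega$ supported on $I_{\ell-1}$, its characteristic function is
$$\prod_j\hat\rho(\omega_j/T_{\ell-1})\cdot\mathbb E\big[e^{i(H_\ell\omega)\cdot z_\ell}\mid w_{\ell+1}\big].$$
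This vanishes unless $\|\omega\|_\infty\le T_{\ell-1}$. An $\ell$-line outside $I_\ell$ contains at most $2s_\ell$ points of $I_{\ell-1}$. So for such $\omega$ and every $j\notin I_\ell$,
$$|(H_\ell\omega)_j|\le2s_\ell T_{\ell-1}/\sqrt{r_\ell}\le2.$$
By (9), the factors with $j\notin I_\ell$ do not depend on $w_{\ell+1}$, as required.

Following the Markov chain from $w_3$ to $w_{L+1}$, the expectation in the lemma depends only on $w_{L+1}|_{I_L}$. The set $I_L$ is empty. ∎

**Lemma 3.** *There is an absolute constant $c_0>0$ such that the following holds for large $h$. If $\xi$ is a centered Gaussian with covariance at most $T_1^2I$ and $\mathrm{Var}(\xi_j)\le c_0/\log r_3$ for all $j$, then $\xi$ is blind with probability at least $1-4/N$.*

*Proof.* Choose $c_0$ so that $\mathbb E(|\xi_j|-\frac12)_+^2\le r_3^{-2}$. If $L=2$, then $r_3=N$, and Markov's inequality with a union bound proves the lemma.

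Let $L\ge3$. Call a set *$\ell$-separated* if any two of its points differ in some coordinate after the $[r_\ell]$ coordinate. We show by induction on $\ell\ge3$ that every $\ell$-separated set $F$ of size $n$ satisfies
$$\Pr[F\subseteq A_\ell(\xi)]\le r_{\ell+1}^{-2n}. \tag{11}$$

For $\ell=3$, the points of $F$ lie on $n$ distinct 3-lines. Let $\Phi(\xi)\ge0$ be the square root of the sum of $(|\xi_j|-\frac12)_+^2$ over those lines. Then $\Phi$ is 1-Lipschitz and $\mathbb E\Phi\le\sqrt n$. If $F\subseteq A_3(\xi)$, then $\Phi\ge\frac12\sqrt{ns_3}$. By Gaussian concentration and (10), this has probability at most
$$\exp\Big(-\frac{n(\sqrt{s_3}/2-1)^2}{2T_1^2}\Big)\le r_4^{-2n}.$$

For $\ell\ge4$, the event $F\subseteq A_\ell(\xi)$ provides $s_\ell$ points of $A_{\ell-1}(\xi)$ on each of $n$ lines. Together these points form an $(\ell-1)$-separated set, and there are at most $r_\ell^{ns_\ell}$ choices for it. By the induction hypothesis and (10), the probability is at most
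$$r_\ell^{ns_\ell}\,r_\ell^{-2ns_\ell}\le r_{\ell+1}^{-2n}.$$

Finally, apply (11) with $\ell=L$ to each of the $N$ singletons, and recall that $r_{L+1}=N$. ∎

**Lemma 4.** *Let $X_+,X_-$ be random vectors in $\mathbb R^m$. Suppose their characteristic functions agree on $\mathcal G-\mathcal G$ for a measurable set $\mathcal G$. Let $Z\sim N(0,\Sigma)$ be independent of them, with $\Sigma\succ0$. Then*
$$d_{\rm TV}(X_++Z,\ X_-+Z)\le2\sqrt{\alpha},\qquad\text{where }\ \alpha=\Pr_{\omega\sim N(0,\Sigma^{-1}/4)}[\omega\notin\mathcal G].$$

*Proof.* Let $\Psi$ be the square root of the density of $Z$. The function $|\hat\Psi|^2$ is proportional to the density of $N(0,\Sigma^{-1}/4)$. Define $\Psi_0$ by $\hat\Psi_0=\hat\Psi\,\mathbf 1_{\mathcal G}$.

Plancherel's theorem gives $\|\Psi-\Psi_0\|_2=\sqrt\alpha$ and $\|\Psi_0\|_2\le1$. By Cauchy–Schwarz, $\|\Psi^2-|\Psi_0|^2\|_1\le2\sqrt\alpha$.

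The Fourier transform of $|\Psi_0|^2$ vanishes outside $\mathcal G-\mathcal G$. So convolving $|\Psi_0|^2$ with the law of $X_+$ or of $X_-$ gives the same function. The densities of $X_++Z$ and $X_-+Z$ are each within $2\sqrt\alpha$ of that function in $L^1$. Total variation is half the $L^1$ distance, which gives the claim. ∎

### B.4 Theorem 2 Proof

It remains to prove part 2. We may assume that $S$ is nonzero and has orthonormal rows. Let $\mathcal V\subseteq\mathbb R^{kN}$ be its row space, and write $u^t$ for block $t$ of a vector $u$. Let $m_t$ be the sum, over block $t$, of the diagonal entries of the orthogonal projection onto $\mathcal V$. Then $\sum_tm_t\le h$.

**Most tasks are weakly observed.** Let $\iota_j$ indicate that $\lambda_j=\sqrt k$, and define
$$K_t=\sup_{u\in\mathcal V,\ \|u\|_2\le1}\ \sum_{j\in\text{block }t}(p-\iota_j)|u_j|\ \ge0 .$$
By (8), $\mathbb EK_t\le2\sqrt{m_t}$. For a uniformly random task $t$, this gives $\mathbb EK_t\le2\sqrt{h/k}$. So with probability at least $0.99$ over $t$ and the noise levels $\lambda$,
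$$K_t\le200\sqrt{h/k}. \tag{12}$$

Fix $t$ and $\lambda$ satisfying (12), and also fix the vectors $z_2$ of all other tasks. All of these are independent of the label and signal of task $t$. Up to a fixed shift, $Sx$ now equals $S_tH_2z_2$ plus independent Gaussian noise with covariance
$$\Sigma=S\,\mathrm{diag}(\lambda_j^2)\,S^\top .$$
Here $S_t$ consists of the columns in block $t$, and $z_2$ belongs to task $t$.

**The observed frequencies are small.** Let $\omega\sim N(0,\Sigma^{-1}/4)$ and $\xi=H_2S_t^\top\omega$. For every $b\in\mathbb R^N$,
$$\mathrm{Var}(b\cdot\xi)=\tfrac14\sup\Big\{(b\cdot H_2u^t)^2:\ u\in\mathcal V,\ \sum_j\lambda_j^2u_j^2\le1\Big\}.$$
Every $u$ in this supremum has $\|u\|_2\le T_1$. Hence the covariance of $\xi$ is at most $T_1^2I$.

By the definition of $K_t$ and Cauchy–Schwarz, every such $u$ also satisfies
$$p\,\|u^t\|_1\le\sum_{j\in\text{block }t}\iota_j|u_j|+T_1K_t\le\sqrt{N/k}+200\,T_1\sqrt{h/k}.$$
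The entries of $H_2$ are $\pm N^{-1/2}$, and $h<2qN$. Therefore $\mathrm{Var}(\xi_j)\le C_1/k$ for every $j$, where $C_1$ depends only on $L$. By (10), the hypothesis $k\ge C\log^{(L-1)}h$ with $C$ large makes this at most $c_0/\log r_3$.

**The label is hidden.** Let $\mathcal G$ be the set of $\omega$ for which $H_2S_t^\top\omega$ is blind. Lemma 3 gives $\Pr[\omega\notin\mathcal G]\le4/N$. By Lemma 2, the characteristic functions of $S_tH_2z_2$ under the two labels agree on $\mathcal G-\mathcal G$. By Lemma 4, the two conditional laws of $Sx$ are within total variation $4/\sqrt N$.

Thus, whenever (12) holds, every predictor has conditional accuracy at most $\frac12+2/\sqrt N$. Averaging over $t$ and the fixed variables,
$$\frac1k\sum_{t=1}^k\Pr[F_t(Sx)=y_t]\le\frac12+\frac2{\sqrt N}+\frac{0.01}{2}\le0.51$$
for large $h$. ∎
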